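\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1:}\par\nopagebreak}

\begin{document}
\title{Symmetric Linear Regions of Partition Groups:\\ Two Fixed Points and Cyclic Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which $G$-symmetric polymatroids are attained by linear codes when $G$ is $S_2\times S_m$ or $S_1\times S_1\times S_m$, for every $m\geq2$. An integer-valued one is representable over a given, sufficiently large field if and only if it satisfies $m(m-1)$ explicit inequalities, none of which can be omitted. For an arbitrary product of $t$ symmetric groups, we prove that the symmetric linear region is obtained by averaging linear codes over cyclic windows alone. Over an infinite field, it is the closed cone generated by section counts of coherent sheaves on $(\mathbb P^1)^t$. We also classify the partitions for which window averaging preserves almost entropic functions.
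\end{abstract}

\section{Introduction}

Let $N$ be a set of $n$ elements. Finite-valued random variables $(X_i,i\in N)$ have the \emph{entropy function} $\h(A)=H(X_A)$, $A\subseteq N$. The set of entropy functions is denoted by $\Gamma_n^*$, and its closure $\overline{\Gamma_n^*}$ is the \emph{almost entropic region} \cite{yeung}. The Shannon-type inequalities define the cone $\Gamma_n$ of \emph{polymatroids}, the nondecreasing submodular functions that vanish at $\emptyset$. Linear codes over a field $F$ generate the \emph{linear region} $\Gamma_n^F$, and
\[
\Gamma_n^F\subseteq\overline{\Gamma_n^*}\subseteq\Gamma_n .
\]
For $n\geq4$ both inclusions are strict \cite{hammer,ZY}, and $\overline{\Gamma_n^*}$ is not polyhedral \cite{matus}. The linear region is known for $n\leq5$ \cite{hammer,DFZ}, and it is not polyhedral for $n\geq20$ \cite{sun}.

A symmetric coding problem involves only the functions fixed by a permutation group $G$. Chen and Yeung \cite{CY} showed that, among the groups of partitions of $n\geq4$ points, Shannon-type inequalities suffice only for $S_n$ and $S_1\times S_{n-1}$. Apte, Chen and Walsh \cite{ACW} treated all groups of degrees $4$ and $5$, and Li, Liu and Chen \cite{LLC} all groups of degrees $6$ and $7$. In \cite{CY} and \cite{LLC}, each positive answer comes from linear representations of the extreme rays. A negative answer comes from one polymatroid that is not almost entropic, and it does not say which symmetric functions can be attained. As far as we know, beyond degree $5$ even the linear part of a symmetric region has been determined only when it equals the Shannon bound.

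In this paper, we study this linear part in all degrees.
\begin{itemize}
\item Theorem \ref{exact} determines it for $S_1\times S_1\times S_m$ and $S_2\times S_m$, the first families beyond those of \cite{CY}. They contain the critical groups $S_2\times S_4$ and $S_2\times S_5$ of \cite{LLC}. Over a large enough field, each integer point of the region is represented exactly, without taking a multiple.
\item Theorem \ref{window} applies to every partition. It converts a linear code that is controlled only on cyclic runs of consecutive positions into one that is controlled on all subsets, with blocks of any size. Theorem \ref{sheaf} then identifies the region with a cone from algebraic geometry.
\item Theorem \ref{nonlinear} finds the partitions for which nonlinear codes attain more, and those for which the window conversion fails for nonlinear codes.
\end{itemize}
We obtain a list of inequalities only for the groups of Theorem \ref{exact}. We do not determine the almost entropic regions themselves.

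The inequalities in Theorem \ref{exact} are conditional forms of a family of Dougherty, Freiling and Zeger \cite[(32)]{DFZ}, together with their duals. What is new is that they are complete. The closest antecedent of our construction is the criterion of Lin and Lysek \cite{LL} for short exact sequences of vector bundles on $\mathbb P^1$, which belongs to Boij--S\"oderberg theory \cite{ES}. Here the middle term must also split into two summands that both inject, and our proof does not use these results. Cyclic windows appear in the sliding-window entropy inequality of \cite{JML}. The proof of Theorem \ref{window} combines Reed--Solomon evaluation with cyclic polynomial rings, which are familiar from array codes \cite{BR}.

Section \ref{pre} fixes notation and recalls two known theorems. Section \ref{results} contains the results and their proofs. The Appendix shows that no inequality in Theorem \ref{exact} is redundant.

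\section{Preliminaries}\label{pre}

\subsection{Linear regions and their symmetries}

\begin{definition}
A \emph{representation} of $\h$ over $F$ is a finite-dimensional $F$-space $V$ with subspaces $V_i$, $i\in N$, such that
\[
\h(A)=\codim V(A),\qquad V(A)=\bigcap_{i\in A}V_i,
\]
where $V(\emptyset)=V$. The closed cone generated by the polymatroids representable over $F$ is $\Gamma_n^F$.
\end{definition}

Taking annihilators gives the usual definition by sums of subspaces. If $F$ is finite and $v$ is uniform on $V$, the cosets $v+V_i$ form a linear code with entropy function $\h\log|F|$. A polymatroid representable over an infinite field is also representable over some finite field \cite[Section 1]{DFZ}. Hence $\Gamma_n^F\subseteq\overline{\Gamma_n^*}$ for every $F$.

Let $\mathrm{fix}_G$ be the space of set functions that are constant on the orbits of $G\leq S_n$ on $2^N$. The intersections of $\Gamma_n^F$, $\Gamma_n^*$ and $\Gamma_n$ with $\mathrm{fix}_G$ are denoted by $\Psi_G^F$, $\Psi_G^*$ and $\Psi_G$. We call $\Psi_G^F$ the \emph{$G$-symmetric linear region}. Two standard facts will be used.
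\begin{itemize}
\item Direct sums add rank functions. Averaging over $G$ therefore shows that $\Psi_G^F$ is the closed cone generated by the $G$-symmetric representable polymatroids. Likewise $\overline{\Psi_G^*}=\overline{\Gamma_n^*}\cap\mathrm{fix}_G$.
\item A representation extends to any larger field. A representation of $\h$ over an extension of $F$ of degree $k$ is a representation of $k\h$ over $F$. In statements about cones we may thus assume $F$ to be large.
\end{itemize}

\subsection{Partitions and windows}

Let $p=\{N_1,\dots,N_t\}$ be a partition of $N$, with $n_l=|N_l|$ and group $G_p=S_{N_1}\times\cdots\times S_{N_t}$. The orbit of a set $A$ is determined by its \emph{type} $(|A\cap N_1|,\dots,|A\cap N_t|)$. We label the elements of $N_l$ as $(l,s)$, $s\in\mathbb Z_{n_l}$. The cyclic shifts of the blocks form the subgroup $C_p=\mathbb Z_{n_1}\times\cdots\times\mathbb Z_{n_t}$ of $G_p$.

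\begin{definition}
The \emph{window} of type $\bj$ at $\bu\in C_p$ is
\[
I(\bu,\bj)=\{(l,u_l+k):1\leq l\leq t,\ 1\leq k\leq j_l\}.
\]
The \emph{window average} of $\h$ is the function $W_p\h\in\mathrm{fix}_{G_p}$ whose value on sets of type $\bj$ is
\[
\frac1{n_1\cdots n_t}\sum_{\bu\in C_p}\h(I(\bu,\bj)).
\]
\end{definition}

The function $W_p\h$ agrees on windows with the average of $\h$ over $C_p$. Every elemental Shannon inequality is $G_p$-equivalent to one that involves only windows. So $W_p$ maps $\Gamma_n$ into $\Psi_{G_p}$.

We need two known theorems. In the second, conditional mutual informations stand for the usual linear forms in $\h$.

\begin{theorem}[{\cite[Thm.~1]{CY}}]\label{cy}
For $n\geq4$, the equality $\overline{\Psi_{G_p}^*}=\Psi_{G_p}$ holds exactly when some block of $p$ has at least $n-1$ elements.
\end{theorem}

\begin{theorem}[\cite{ingleton,MMRV}]\label{known}
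For distinct $i,j,k,x,y\in N\setminus L$, put
\[
\square=I(i;j|xL)+I(i;j|yL)+I(x;y|L)-I(i;j|L).
\]
Ingleton's inequality $\square\geq0$ holds on $\Gamma_n^F$. On $\overline{\Gamma_n^*}$,
\begin{equation}\label{mmrv}
\square+I(i;j|kL)+I(i;k|jL)+I(j;k|iL)\geq0 .
\end{equation}
\end{theorem}

\section{Symmetric linear regions}\label{results}

\subsection{Two fixed points}

Let $N=\{a,b\}\cup M$ with $|M|=m\geq2$, and let $\h$ be fixed by all permutations of $M$. For $S\subseteq\{a,b\}$, let $h_S(j)$ be the value of $\h(S\cup J)$ for $J\subseteq M$ with $|J|=j$. Put
\[
\varphi=h_a+h_b-h_\emptyset,\qquad \psi=h_a+h_b-h_{ab}.
\]
Submodularity gives $h_{ab}\leq\varphi$ and $h_\emptyset\leq\psi$. We consider the stronger conditions
\begin{align}
h_{ab}(j-k)&\leq\varphi(j)-k\big(\varphi(j)-\varphi(j-1)\big),\label{I}\\
h_\emptyset(j+k)&\leq\psi(j)+k\big(\psi(j+1)-\psi(j)\big),\label{II}
\end{align}
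with $2\leq k\leq j\leq m$ in \eqref{I}, and $j\geq0$, $2\leq k\leq m-j$ in \eqref{II}. They say that the tangents of $\varphi$, extended backward, stay above $h_{ab}$, and that the tangents of $\psi$, extended forward, stay above $h_\emptyset$. Each family has $\binom m2$ members. For $k=0,1$ they hold in every polymatroid.

\begin{theorem}\label{exact}
Let $m\geq2$, let $G$ be $S_1\times S_1\times S_m$ or $S_2\times S_m$, and let $F$ be any field.
\begin{enumerate}
\item $\Psi_G^F$ is the set of $\h\in\Psi_G$ that satisfy \eqref{I} and \eqref{II}.
\item If such an $\h$ is integer-valued and $|F|\geq m+2\h(N)$, then $\h$ itself is representable over $F$.
\item None of these $m(m-1)$ inequalities follows, on $\Psi_G$, from the others.
\end{enumerate}
\end{theorem}

In particular, the region does not depend on the field. For $S_2\times S_4$ and $S_2\times S_5$ it needs exactly $12$ and $20$ inequalities from \eqref{I} and \eqref{II}.

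\begin{proof}
Part 3) is proved in the Appendix. The inequalities define a rational polyhedral cone, so 1) follows from their necessity and from 2). Since $S_2\times S_m$ contains $S_1\times S_1\times S_m$, it is enough to treat the smaller group.

\step{Necessity}
Take a representation of a symmetric $\h$. For $J\subseteq M$, the space $P(J)=V(aJ)+V(bJ)$ has codimension $\psi(|J|)$. Let $|J|=j$, and let $x_1,\dots,x_k\in M\setminus J$ be distinct. The spaces $P(Jx_s)$ lie in $P(J)$, and their intersection lies in $V(Jx_1\cdots x_k)$. This gives \eqref{II}.

Now let $x_1,\dots,x_k\in J$ be distinct. Put $J_s=J\setminus\{x_s\}$ and $\Sigma_S=\sum_sV(S\cup J_s)$. The summands are independent modulo $V(S\cup J)$, because all but the $s$-th lie in $V_{x_s}$. Hence
\[
\codim\Sigma_S=h_S(j)-k\big(h_S(j)-h_S(j-1)\big).
\]
We have $\Sigma_a+\Sigma_b\subseteq\Sigma_\emptyset$ and $\Sigma_a\cap\Sigma_b\subseteq V(\{a,b\}\cup\bigcap_sJ_s)$. The dimension formula for $\Sigma_a$ and $\Sigma_b$ gives \eqref{I}.

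\step{Normalization}
From now on $\h$ is as in 2). The functions $A\mapsto[a\in A]$ and $A\mapsto[b\in A]$ are representable and satisfy \eqref{I} and \eqref{II} with equality. Subtracting them $\h(N)-\h(N\setminus a)$ and $\h(N)-\h(N\setminus b)$ times leaves a polymatroid. So we may assume $h_a(m)=h_b(m)=\h(N)$.

For $0\leq c\leq m$ put $\mu_S(c)=\h(N)-h_S(m-c)$, and
\[
\mu_+=\mu_a+\mu_b,\quad \alpha=\mu_+-\mu_\emptyset,\quad \beta=\mu_+-\mu_{ab}.
\]
Then $\mu_a(0)=\mu_b(0)=\mu_{ab}(0)=0$ and $\nu:=\mu_\emptyset(0)\geq0$. A prime denotes the forward difference, $f'(c)=f(c+1)-f(c)$ for $0\leq c<m$. The functions $r_S=\mu_S'$ and $r_+=\mu_+'$ are nonnegative and nondecreasing, and
\[
r_{ab}\leq\min\{r_a,r_b\}\leq\max\{r_a,r_b\}\leq r_\emptyset .
\]
Together with the cases $k=0,1$, inequalities \eqref{I} and \eqref{II} say that, for $0\leq i<m$,
\begin{align}
\mu_{ab}(c)&\geq\alpha(i)+(c-i)\alpha'(i),&&i\leq c\leq m,\label{Ip}\\
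\mu_\emptyset(c)&\geq\beta(i)-(i-c)\beta'(i),&&0\leq c\leq i.\label{IIp}
\end{align}
We shall realize $\mu_S(c)$ as the dimension of a space of polynomial vectors of bounded degree.

\step{Splitting $r_+$ into two functions}
Call a function $f$ on $\{0,\dots,m-1\}$ \emph{admissible} if $f$ and $r_+-f$ are both nondecreasing. A maximum of admissible functions is admissible. So the least admissible function above $\ell=\max\{r_{ab},\alpha'\}$ is
\begin{equation}\label{rho}
\rho(d)=\max_{0\leq i<m}\big\{\ell(i)-(r_+(i)-r_+(d))^+\big\}.
\end{equation}
Put $\kappa=r_+-\rho$. The function $\min\{r_a,r_b\}$ is admissible and lies above $\ell$. Therefore
\begin{equation}\label{bounds}
\begin{gathered}
\max\{r_{ab},\alpha'\}\leq\rho\leq\min\{r_a,r_b\},\\
0\leq\kappa\leq\min\{r_\emptyset,\beta'\}.
\end{gathered}
\end{equation}

For each $d$, at least one of the following holds:
\begin{itemize}
\item[(A)] $\rho(d)=\alpha'(i)$ for some $i\leq d$;
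\item[(B)] $\kappa(d)=\beta'(i)$ for some $i\geq d$.
\end{itemize}
Indeed, let $i$ attain the maximum in \eqref{rho}. If $i\leq d$, then $\rho(d)$ is $\alpha'(i)$ or $r_{ab}(i)$. In the second case \eqref{bounds} forces $\rho(d)=r_{ab}(d)$, which is (B) with $i=d$. If $i\geq d$, then $\kappa(d)$ is $\beta'(i)$ or $r_\emptyset(i)$. In the second case \eqref{bounds} forces $\kappa(d)=r_\emptyset(d)$, which is (A) with $i=d$.

We claim that, for $0\leq c_0\leq d<c_1\leq m$,
\begin{equation}\label{key}
\begin{aligned}
\Delta:={}&\mu_{ab}(c_1)+\mu_\emptyset(c_0)-\mu_+(d)\\
&-(c_1-d)\rho(d)+(d-c_0)\kappa(d)\geq0 .
\end{aligned}
\end{equation}

In case (A), let $w=\max\{i,c_0\}\leq d$. Apply \eqref{Ip} with $c=c_1$, and use $\mu_+(d)\leq\mu_+(w)+(d-w)r_+(d)$. This gives
\[
\Delta\geq\sum_{y=i}^{w-1}\big(\rho(d)-\alpha'(y)\big)+\sum_{y=c_0}^{w-1}\big(\kappa(d)-r_\emptyset(y)\big).
\]
The terms of the first sum are nonnegative by \eqref{bounds}. The second sum is empty unless $w=i$, and then $r_\emptyset(y)\leq r_\emptyset(i)=r_+(i)-\rho(d)\leq\kappa(d)$.

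In case (B), let $w=\min\{i,c_1\}\geq d$. Apply \eqref{IIp} with $c=c_0$, and use $\mu_+(d)\leq\mu_+(w)-(w-d)r_+(d)$. This gives
\[
\Delta\geq\sum_{y=w}^{i-1}\big(\beta'(y)-\kappa(d)\big)+\sum_{y=w}^{c_1-1}\big(r_{ab}(y)-\rho(d)\big).
\]
Again the first sum is nonnegative by \eqref{bounds}. The second is empty unless $w=i$, and then $r_{ab}(y)\geq r_{ab}(i)=r_+(i)-\kappa(d)\geq\rho(d)$. This proves \eqref{key}.

\step{A matching of field elements}
The \emph{list} of a nonnegative nondecreasing integer function $r$ on $\{0,\dots,m-1\}$ is the sequence
\[
d_k=\min\big(\{d:r(d)\geq k\}\cup\{m\}\big),\qquad k\geq1 .
\]
It satisfies $\sum_k(c-d_k)^+=\sum_{d<c}r(d)$ for $0\leq c\leq m$. Let $(e_l)$, $(f_k)$, $(g_k)$ and $(\gamma_l)$ be the lists of $r_\emptyset$, $r_{ab}$, $\rho$ and $\kappa$. By \eqref{bounds}, $g_k\leq f_k$ and $e_l\leq\gamma_l$.

Fix $d<m$. Take $c_1=f_{\rho(d)+1}$ and $c_0=e_{\kappa(d)}$, with $c_0=0$ if $\kappa(d)=0$. Then $c_0\leq d<c_1$ by \eqref{bounds}. With $k$ ranging up to $\rho(d)$ and $l$ up to $\kappa(d)$, we have
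\begin{gather*}
\mu_{ab}(c_1)=\sum_k(c_1-f_k),\quad \mu_\emptyset(c_0)=\nu+\sum_l(c_0-e_l),\\
\mu_+(d)=\sum_k(d-g_k)+\sum_l(d-\gamma_l).
\end{gather*}
So \eqref{key} becomes
\begin{equation}\label{hall}
\sum_{k\leq\rho(d)}(f_k-g_k)\leq\nu+\sum_{l\leq\kappa(d)}(\gamma_l-e_l).
\end{equation}

Choose disjoint subsets $T_0$ and $T_l$, $1\leq l\leq\kappa(m-1)$, of $F$ with $|T_0|=\nu$ and $|T_l|=\gamma_l-e_l$. This takes at most $\nu+\sum_l(m-e_l)=\h(N)$ elements. Give the elements of $T_0$ \emph{level} $0$, and those of $T_l$ level $\gamma_l$. By \eqref{hall} with $d=g_k$, we can choose, successively for $k=1,\dots,\rho(m-1)$, disjoint sets $\Pi_k$ of $f_k-g_k$ elements of level at most $g_k$.

\step{A map of $F[z]$-modules}
Let $E$ be the direct sum of a free $F[z]$-module with basis $\epsilon_l$, $l\leq r_\emptyset(m-1)$, and of one-dimensional modules $F\omega_\tau$, $\tau\in T_0$, where $z\omega_\tau=\tau\omega_\tau$. Let $E_c$ be the $F$-span of these $\omega_\tau$ and of the $z^i\epsilon_l$ with $i+e_l<c$. Then $\dim E_c=\mu_\emptyset(c)$.

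Let $B$ be free with basis vectors $\xi_k$ of level $g_k$, for $k\leq\rho(m-1)$, and $\eta_l$ of level $\gamma_l$, for $l\leq\kappa(m-1)$. Let $B^{(d)}$ be the $F$-span of the basis vectors of level at most $d$, so that $\dim B^{(d)}=r_+(d)$. Put $B_c=\sum_{i+d<c}z^iB^{(d)}$.

For $l\geq1$, put $q_l=\prod_{\tau\in T_l}(z-\tau)$, and $\omega_\tau=(q_l/(z-\tau))\epsilon_l$ for $\tau\in T_l$. Define an $F[z]$-linear map $\theta:B\to E$ by
\[
\theta(\eta_l)=q_l\epsilon_l,\qquad \theta(\xi_k)=\sum_{\tau\in\Pi_k}\omega_\tau .
\]
If $\Pi_k$ meets $T_l$, then $\gamma_l\leq g_k$. Hence $\theta(B_c)\subseteq E_c$.

Let $K=\ker\theta$. Modulo the submodule generated by the $\theta(\eta_l)$, the $\omega_\tau$ are nonzero eigenvectors of $z$ with distinct eigenvalues, so they are independent. It follows that $\sum P_k\xi_k+\sum Q_l\eta_l$ lies in $K$ exactly when each $P_k$ vanishes on $\Pi_k$ and
\[
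Q_l=-\sum_k\sum_{\tau\in\Pi_k\cap T_l}\frac{P_k}{z-\tau}.
\]
If $\deg P_k<c-g_k$ for all $k$, this formula gives $\deg Q_l<c-\gamma_l$. Therefore, for $0\leq c\leq m$,
\begin{equation}\label{kernel}
\dim(K\cap B_c)=\sum_k(c-f_k)^+=\mu_{ab}(c).
\end{equation}
An element of $K$ is determined by its coordinates $P_k$. Thus the $F(z)$-spans of $K$ and $B^{(d)}$ meet in dimension at most $\rho(d)$.

\step{Separating $a$ from $b$}
We choose a new basis of $B$, in order of increasing level. It has $r_a(d)$ vectors of kind $a$ and $r_b(d)$ vectors of kind $b$ of level at most $d$. A new vector of level $d$ is taken in $B^{(d)}$, outside
\begin{itemize}
\item the $F$-span of all earlier new vectors, and
\item the $F(z)$-span of $K$ and the earlier new vectors of the same kind.
\end{itemize}
Each condition excludes a proper subspace of $B^{(d)}$. For the second, this is because $\rho(d)+r_a(d)$ and $\rho(d)+r_b(d)$ are at most $r_+(d)$, by \eqref{bounds}. Two proper subspaces never cover a vector space, so the choice is possible.

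We obtain $B=B^a\oplus B^b$, with $\theta$ injective on each summand. The spaces $B^{(d)}$ are unchanged. So $B_c=B_c^a\oplus B_c^b$, where the summands have dimensions $\mu_a(c)$ and $\mu_b(c)$.

\step{The representation}
The map from $B^a$ to the free part of $E$ is also injective, so its matrix has a nonzero maximal minor. The entries of row $l$ have degree less than $m-e_l$, so this minor has degree at most $\h(N)-\nu$. The same holds for $B^b$. Since $|F|\geq m+2\h(N)$, there are distinct $\lambda_x\in F\setminus T_0$, $x\in M$, at which neither minor vanishes. Set
\begin{gather*}
V=E_m,\qquad V_x=V\cap(z-\lambda_x)E,\\
V_a=\theta(B_m^a),\qquad V_b=\theta(B_m^b).
\end{gather*}

Let $J\subseteq M$, $c=m-|J|$ and $\pi=\prod_{x\in J}(z-\lambda_x)$. Multiplication by $\pi$ is injective on $E$ and bijective on its torsion part. Hence $V(J)=\pi E_c$. By the choice of the $\lambda_x$, an element of $B^a_m$ is mapped into $V(J)$ exactly when its coordinates are divisible by $\pi$. So $V(aJ)=\pi\theta(B_c^a)$, and likewise $V(bJ)=\pi\theta(B^b_c)$. Finally, $V(abJ)$ is isomorphic to the space of pairs $(P,Q)\in B_c^a\times B_c^b$ with $\theta(P)=\theta(Q)$, and so to $K\cap B_c$.

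With \eqref{kernel}, this shows that $\dim V(S\cup J)=\mu_S(c)$ for all four sets $S$. Since $\dim V=\h(N)$, we have a representation of $\h$.
\end{proof}

\subsection{Arbitrary partitions}

The usual way to symmetrize a code takes one copy for each element of $G_p$, and it averages $\h$ over all sets of each type. The next construction takes only $n_1\cdots n_t$ copies. The values of $\h$ outside the windows have no effect on its result.

\begin{theorem}\label{window}
Let $\h$ be representable over $F$. Let $\widetilde N$ be a set partitioned into blocks $\widetilde N_1,\dots,\widetilde N_t$ of any sizes, and suppose that $|F|\geq n_l+|\widetilde N_l|$ for all $l$. Then
\[
\widetilde\h(A)=\sum_{\bu\in C_p}\h(I(\bu,\bj)),\qquad j_l=\min\{|A\cap\widetilde N_l|,n_l\},
\]
is a polymatroid on $\widetilde N$ representable over $F$. In particular, for every field $F$,
\[
\Psi_{G_p}^F=W_p(\Gamma_n^F).
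\]
\end{theorem}

\begin{proof}
Let $(V,V_{(l,s)})$ represent $\h$, and put $U_{l,s}=V/V_{(l,s)}$. Let
\[
R=F[z_1,\dots,z_t]/(z_1^{n_1}-1,\dots,z_t^{n_t}-1),
\]
and let $R_l$ be the subalgebra generated by the $z_k$ with $k\neq l$. The new ambient space is $\widetilde V=V\otimes R$, with elements $v=\sum_{\bu\in C_p}v_\bu z^\bu$.

\step{Windows as degree bounds}
There is a unique polynomial $P_{l,s}[v]$ in one variable $z$, of degree less than $n_l$ and with coefficients in $U_{l,s}\otimes R_l$, such that $z_l^sP_{l,s}[v](z_l)$ is the image of $v$ in $U_{l,s}\otimes R$. For $1\leq k\leq n_l$, its coefficient of $z^{n_l-k}$ vanishes exactly when $v_\bu\in V_{(l,s)}$ for all $\bu$ with $u_l+k=s$. Hence
\begin{equation}\label{Vj}
\begin{aligned}
\widetilde V^{\bj}&:=\{v:\deg P_{l,s}[v]<n_l-j_l\text{ for all }l,s\}\\
&\phantom{:}=\bigoplus_{\bu\in C_p}V(I(\bu,\bj))z^\bu .
\end{aligned}
\end{equation}

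\step{Evaluation}
For $i\in\widetilde N_l$ choose $\lambda_i\in F$ with $\lambda_i^{n_l}\neq1$, using distinct values within each block. Put
\[
\widetilde V_i=\{v:P_{l,s}[v](\lambda_i)=0\text{ for all }s\}.
\]
Vanishing at $n_l$ points already forces $P_{l,s}[v]=0$. So it is enough to compute $\widetilde V(A)$ when $A$ has a type $\bj$ with all $j_l\leq n_l$.

Let $\pi_l=\prod_{i\in A\cap\widetilde N_l}(z-\lambda_i)$. It is coprime to $z^{n_l}-1$. Thus $\pi=\prod_l\pi_l(z_l)$ is a unit of $R$, and $\hat\pi_l=\prod_{k\neq l}\pi_k(z_k)$ is a unit of $R_l$. For $v=\pi w$ we have
\begin{equation}\label{cong}
P_{l,s}[v]\equiv\pi_l\,\hat\pi_l\,P_{l,s}[w]\pmod{z^{n_l}-1}.
\end{equation}

If $w\in\widetilde V^\bj$, both sides of \eqref{cong} have degree less than $n_l$. They are then equal, and $v\in\widetilde V(A)$. Conversely, if $v\in\widetilde V(A)$, then $P_{l,s}[v]=\pi_lQ$ with $\deg Q<n_l-j_l$. Cancelling $\pi_l$ in \eqref{cong} gives $Q=\hat\pi_lP_{l,s}[w]$, so $w\in\widetilde V^\bj$.

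Therefore $\widetilde V(A)=\pi\widetilde V^\bj$, which has codimension $\widetilde\h(A)$ by \eqref{Vj}. For the last assertion, take $\widetilde N=N$ and note that $W_p$ is the identity on $\mathrm{fix}_{G_p}$.
\end{proof}

The factor $n_1\cdots n_t$ cannot be lowered in general. Let $\h(A)$ be $1$ if $A$ contains some $(l,0)$, and $0$ otherwise. On the type $(n_1-1,\dots,n_t-1)$, the function $W_p\h$ equals $1-1/(n_1\cdots n_t)$.

We give one application. A perfect linear secret sharing scheme is a polymatroid on the participants and a dealer $0$, representable over a finite field, with $\h(0)>0$. It must satisfy $\h(A\cup0)=\h(A)$ if $A$ is qualified, and $\h(A\cup0)=\h(A)+\h(0)$ otherwise. Its information ratio is $\max_{i\neq0}\h(i)/\h(0)$. An access structure is \emph{multipartite} if whether a set is qualified depends only on its type; see \cite{FMPV,CMP}.

\begin{corollary}
The optimal information ratio of perfect linear schemes for a multipartite access structure depends only on its minimal qualified types, and not on the numbers of participants in the blocks. It does not change if the access conditions are imposed only on windows.
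\end{corollary}

\begin{proof}
Start with a representable $\h$ that satisfies the conditions on windows. Extend the field if needed, and apply Theorem \ref{window} with the dealer as an extra block. A type $\bj$ dominates a minimal qualified type exactly when $(\min\{j_l,n_l\})_l$ does. So $\widetilde\h$ is a scheme on $\widetilde N$ for the structure with the same minimal types. The size of the secret is multiplied by $n_1\cdots n_t$. Each new share has size $n_1\cdots n_t$ times the mean size in its block, so the ratio does not increase.
\end{proof}

The construction also shows that polynomial evaluation accounts for the whole symmetric linear region. For a coherent sheaf $\mathcal E$ on $(\mathbb P^1_F)^t$ and a set $A$ of type $\bj$, put
\[
\h_{\mathcal E}(A)=\dim H^0(\mathcal E)-\dim H^0(\mathcal E(-j_1,\dots,-j_t)).
\]
For $t=1$ and $\mathcal E=\mathcal O(k-1)$, this is the rank function $\min\{|A|,k\}$ of a Reed--Solomon code.

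\begin{theorem}\label{sheaf}
Let $F$ be infinite. Every $\h_{\mathcal E}$ is representable over $F$. If $\h$ is representable over $F$, then $n_1\cdots n_tW_p\h=\h_{\mathcal E}$ for some $\mathcal E$. Hence $\Psi_{G_p}^F$ is the closed cone generated by the functions $\h_{\mathcal E}$.
\end{theorem}

\begin{proof}
\step{From sheaves to codes}
For each $i\in N_l$ we choose a fibre $D_i$ of the $l$-th projection over an $F$-point, one element at a time. Write $D_A=\sum_{i\in A}D_i$. We require that $D_i$ contain no associated point of $\mathcal E$, and none of $\mathcal E/\mathcal E(-D_A)$ for any set $A$ of earlier elements. This excludes finitely many fibres.

A local equation of $D_i$ is then a nonzerodivisor on all these sheaves. So $\mathcal E(-D_i)$ is a subsheaf of $\mathcal E$, and
\[
\mathcal E(-D_i)\cap\mathcal E(-D_A)=\mathcal E(-D_A-D_i).
\]
By induction, the subspaces $H^0(\mathcal E(-D_i))$ of $H^0(\mathcal E)$ represent $\h_{\mathcal E}$.

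\step{From codes to sheaves}
We keep the notation of the previous proof. Dividing by $V(N)$, we may assume that $V$ is a subspace of $U=\bigoplus U_{l,s}$. Let $Z=\operatorname{Spec}R\subseteq(\mathbb P^1)^t$. Let $Y_l\cong\mathbb P^1\times\operatorname{Spec}R_l$ be the subscheme defined by $z_k^{n_k}=1$ for all $k\neq l$, and let $H_l$ be the divisor $z_l=\infty$. Define $\mathcal E$ as the kernel of the map
\[
\bigoplus_{l,s}U_{l,s}\otimes\mathcal O_{Y_l}\big((n_l-1)H_l\big)\longrightarrow(U/V)\otimes\mathcal O_Z
\]
that restricts the $(l,s)$ component to $Z$, multiplies it by $z_l^s$, and reduces modulo $V$.

The divisor $H_k$ misses $Z$, and it misses $Y_l$ for $k\neq l$. A section of $\mathcal E(-\sum_kj_kH_k)$ is therefore a family of polynomials $P_{l,s}$ of degrees less than $n_l-j_l$, with coefficients in $U_{l,s}\otimes R_l$, such that $(z_l^sP_{l,s}(z_l))_{l,s}\in V\otimes R$. These families form the space $\widetilde V^\bj$, and \eqref{Vj} gives the claim.
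\end{proof}

A finite description such as Theorem \ref{exact} cannot exist for all partitions. Recording the ranks of unions of blocks maps $\Psi_{G_p}^F$ linearly onto $\Gamma_t^F$, which is not polyhedral for $t\geq20$ \cite{sun}.

\subsection{Comparison with the almost entropic region}

\begin{theorem}\label{nonlinear}
Let $n\geq4$, and let $F$ be any field.
\begin{enumerate}
\item $\Psi_{G_p}^F=\overline{\Psi_{G_p}^*}$ if and only if some block of $p$ has at least $n-1$ elements.
\item $W_p(\overline{\Gamma_n^*})\subseteq\overline{\Gamma_n^*}$ if and only if some block has at least $n-1$ elements or every block has at most $3$ elements.
\end{enumerate}
\end{theorem}

\begin{proof}
\step{Sufficiency}
Suppose that some block has at least $n-1$ elements. Add one or two loops to $\h\in\Psi_{G_p}$, so that Theorem \ref{exact} applies and $b$ is a loop. Then $\varphi=h_{ab}$ and $\psi=h_\emptyset$, so \eqref{I} and \eqref{II} follow from concavity. Thus $\Psi_{G_p}^F=\Psi_{G_p}$, which recovers the positive half of Theorem \ref{cy}. Both 1) and 2) follow, since $W_p(\Gamma_n)\subseteq\Psi_{G_p}$.

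If every block has at most $3$ elements, every set is a window. Then $W_p$ is the average over $C_p$, which preserves the convex cone $\overline{\Gamma_n^*}$.

\step{Necessity in 1)}
If no block has $n-1$ or more elements, some union $M$ of blocks has $2\leq|M|\leq n-2$. Choose distinct $i,j\in M$ and $x,y\notin M$, and let $L=N\setminus(M\cup\{x,y\})$. We use a classical example \cite{MS}. Let $X_x$ and $X_y$ be independent uniform bits, let $X_i$ be their maximum and $X_j$ their minimum, and let all other variables be constant. Denote the entropy function by $\h$.

We show that $\square\leq0$ on $\sigma(\h)$ for every $\sigma\in G_p$. The term $I(x;y|L)$ vanishes, because the variables outside $M$ are independent. If $\sigma\{i,j\}\neq\{i,j\}$, one of $X_{\sigma(i)}$ and $X_{\sigma(j)}$ is constant, and the other terms vanish too. Otherwise, note that $\sigma(xL)$ and $\sigma(yL)$ each contain $x$ or $y$. Once one bit is known, one of $X_i$ and $X_j$ is known. So the two remaining positive terms vanish.

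On $\h$ itself, $\square=-I(X_i;X_j)<0$. The average of $\h$ over $G_p$ is thus almost entropic and violates Ingleton's inequality.

\step{Necessity in 2)}
Now some block $M$ has $4\leq|M|\leq n-2$. Use the same $\h$, with $i,j,k$ consecutive in $M$, and with $x,y$ adjacent if they lie in one block. All sets that occur in $\square$ and in $I(i;k|jL)$ are windows. On $W_p\h$, these two forms therefore equal their averages over the cyclic shifts of $\h$. By the preceding step, $\square<0$ on $W_p\h$.

Since $|M|\geq4$, no shift carries $\{i,k\}$ to $\{i,j\}$. So $I(i;k|jL)=0$ on $W_p\h$. As $W_p\h$ is $G_p$-symmetric, $I(i;j|kL)$ and $I(j;k|iL)$ vanish as well. Hence $W_p\h$ violates \eqref{mmrv}.
\end{proof}

The window conversion thus fails for nonlinear codes first in degree six, for $S_2\times S_4$ and $S_1\times S_1\times S_4$.

\section*{Appendix}
\subsection*{Irredundancy of the inequalities in Theorem \ref{exact}}

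For each inequality, we give an $S_2\times S_m$-symmetric polymatroid that violates it and satisfies all the others. We prescribe $r_\emptyset$, $r_{ab}$ and $\delta=\mu_\emptyset+\mu_{ab}-\mu_+$, and we put
\begin{gather*}
r_a=r_b=\tfrac12(r_\emptyset+r_{ab}-\delta'),\qquad \mu_\emptyset(0)=\delta(0),\\
\mu_a(0)=\mu_b(0)=\mu_{ab}(0)=0 .
\end{gather*}
Define $h_S(j)=\mu_\emptyset(m)-\mu_S(m-j)$. The elemental Shannon inequalities hold if $\delta\geq0$, $r_{ab}\geq0$, $r_\emptyset-r_{ab}\geq|\delta'|$, and all $r_S$ are nondecreasing. Both families below meet these conditions.

Inequalities \eqref{Ip} and \eqref{IIp} now read
\begin{align}
\delta(i)+(c-i)\delta'(i)+\sum_{y=i}^{c-1}\big(r_{ab}(y)-r_{ab}(i)\big)&\geq0,\label{A1}\\
\delta(i)-(i-c)\delta'(i)+\sum_{y=c}^{i-1}\big(r_\emptyset(i)-r_\emptyset(y)\big)&\geq0.\label{A2}
\end{align}
The members of \eqref{I} are those of \eqref{A1} with $c\geq i+2$. The members of \eqref{II} are those of \eqref{A2} with $c<i$. Note that \eqref{A1} holds whenever $\delta'(i)\geq0$, and \eqref{A2} holds whenever $\delta'(i)\leq0$.

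\step{The member of \eqref{A1} with $(i,c)=(i_*,c_*)$}
Take
\begin{gather*}
\delta(y)=c_*-i_*-1-[y>i_*],\\
r_{ab}(y)=2[y\geq c_*],\qquad r_\emptyset(y)=y+3 .
\end{gather*}
Only \eqref{A1} with $i=i_*$ can fail. Its left side is $c_*-c-1+2(c-c_*)^+$, which is negative exactly when $c=c_*$.

\step{The member of \eqref{A2} with $(i,c)=(i_*,c_*)$}
Take
\begin{gather*}
\delta(y)=i_*-c_*-1+[y>i_*],\\
r_{ab}(y)=y,\qquad r_\emptyset(y)=m+2[y\geq c_*].
\end{gather*}
Only \eqref{A2} with $i=i_*$ can fail. Its left side is $c-c_*-1+2(c_*-c)^+$, which is again negative exactly when $c=c_*$. This proves part 3) of Theorem \ref{exact}.

\end{document}
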